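\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the Single-loop Hinge Penalty Method\\ with Weakly-Convex Constraints}
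\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic problems with many non-smooth inequality constraints are common in machine learning. For weakly convex objectives and constraints, Yang, Li, Hu, Lin and Yang showed that a single-loop hinge penalty method reaches a nearly $\epsilon$-KKT solution in $O(\epsilon^{-6})$ iterations. Their proof goes through compositional optimization and imports its tracking estimates from two earlier papers. We give a short, self-contained proof for the same algorithm, with the same dependence on the accuracy, the penalty parameter, the number of constraints and the batch sizes. It rests on two observations: every step is an {\bf unbiased subgradient step on the Lagrangian}, and the error of each constraint estimator is a sum of {\bf two orthogonal terms}. The proof also lowers the failure probability from $O(\epsilon)$ to $O(\epsilon^2)$, and its two lemmas cover compositional objectives as well.
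\end{abstract}

\section{Introduction}
We revisit the constrained problem
\begin{equation}\label{eq:prob}
\min_{\x\in\R^d}F(\x)\quad\text{s.t.}\quad h_k(\x)\le0,\quad k=1,\dots,m,
\end{equation}
in which all functions are weakly convex, need not be differentiable, and can be observed only through samples. Learning under fairness or non-forgetting requirements leads to problems of this kind.

The main result of \citet{yang} is that a single-loop method, which samples $O(1)$ constraints per step, finds a nearly $\epsilon$-KKT solution of \eqref{eq:prob} in $O(\epsilon^{-6})$ iterations. It consists of an exact penalty statement (their Theorem~4.2), a convergence rate (Theorem~5.3) and their combination (Corollary~5.4). The proof regards each penalty term $[h_k(\x)]_+$ as a composition. It linearizes the outer function at an estimate of $h_k(\x)$, linearizes the inner function at $\x$, and carries the remainders through a descent estimate. The accuracy of the estimates is quoted from \citet{jiang22} and \citet{hu}. It is natural to ask: {\it ``Is there a direct proof that needs no compositional analysis and no imported tracking bound?''}

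We give such a proof. It starts from the classical fact that the hinge penalty function is the maximum of the Lagrangian over a box of multipliers. Table~\ref{tab} compares it with the original proof. The contributions are the following.
\begin{itemize}
\item We read the signs of the constraint estimators as a choice of multipliers, for which the algorithm's step is unbiased. A wrong sign costs at most the estimation error. The Lagrangian also supplies the weak convexity of the penalty function and the KKT multipliers, so no chain rule is used.
\item We bound the estimation error from scratch with one orthogonality relation. The whole proof consists of Section~\ref{sec:pen}, inequality \eqref{eq:model}, and Appendices~\ref{app:lem} and~\ref{app:main}. It cites only three standard facts of convex analysis.
\item We add two supplements that the main proof does not use. Appendix~\ref{app:II} treats compositional objectives, and Appendix~\ref{app:unb} bounds the expected violation when the constraint functions are unbounded.
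\end{itemize}

\begin{table}[t]
\centering\small
\caption{How the two proofs handle each step.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Step}&\textbf{\citet{yang}}&\textbf{This paper}\\
\midrule
Weak convexity of the penalty&composite subgradient computation&maximum of Lagrangians\\
KKT multipliers&chain rule with three cases&a saddle point\\
Bias of the step&two nested linearizations&comparison of two signs\\
Descent&growth of the proximal subproblem&definition of a minimizer\\
Estimation error&quoted from two papers&proved by orthogonality\\
Compositional objectives&two more descent proofs&the same two lemmas\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Exact penalties go back at least to \citet{zangwill}. For problem \eqref{eq:prob}, complexities of order $\epsilon^{-6}$ were obtained with double loops by \citet{ma} and \citet{boob}, and with a single loop by \citet{yang} and \citet{liu}. Later, \citet{chen} reached $\tilde O(\epsilon^{-5})$ by smoothing the hinge, at the price of either smooth constraints or a second loop. \citet{curtis} analyze a single-loop quadratic penalty method for smooth problems. These later works concern other algorithms. The only proof we know of the theorem considered here is the original one, which adapts the analysis of \citet{hu}.

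Several of our ingredients are borrowed. The use of the Moreau envelope as a potential is due to \citet{dd}. \citet{jin} applied it to gradient descent with an approximate maximization oracle, and Lemma~\ref{lem:descent} is a non-smooth stochastic form of that argument. Min-max forms of compositional problems appear in \citet{hu} and \citet{chen}, where they are associated with other, primal-dual, algorithms. The feasibility threshold $\beta\delta-L_F$ in Theorem~\ref{thm:pen}, and its combination with Markov's inequality, come from \citet{yang}.

The constraint estimator is MSVR \citep{jiang22}, a block version of STORM \citep{storm}. Its authors chose its correction weight so that two cross terms cancel. Their analysis, also in the recent version \citep{jiang26}, expands the error separately for sampled and unsampled blocks and then matches terms. Lemma~\ref{lem:track} relies on the same cancellation. Writing the update with a sampling indicator turns it into a one-line orthogonality relation and removes both expansions.

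\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\Ln{X}=(\E\|X\|^2)^{1/2}$, $[z]_+=\max\{z,0\}$ and $h_k^+=[h_k]_+$. The symbol $[z]_+'$ means $1$ if $z>0$, $0$ if $z<0$, and any number in $[0,1]$ if $z=0$. The set $\partial\psi(\x)$ consists of the vectors $\bv$ with $\psi(\y)\ge\psi(\x)+\langle\bv,\y-\x\rangle+o(\|\y-\x\|)$ as $\y\to\x$. A function $\psi:\R^d\to\R$ is $\rho$-weakly convex, where $\rho>0$, if $\psi+\frac\rho2\|\cdot\|^2$ is convex. In that case
\begin{equation}\label{eq:wc}
\psi(\y)\ge\psi(\x)+\langle\bv,\y-\x\rangle-\tfrac\rho2\|\y-\x\|^2\qquad\text{for all }\x,\y\text{ and }\bv\in\partial\psi(\x).
\end{equation}
For $0<\theta<1/\rho$, the Moreau envelope is $\psi_\theta(\x)=\min_\y\{\psi(\y)+\frac1{2\theta}\|\y-\x\|^2\}$, and $\prox_{\theta\psi}(\x)$ is the unique minimizer. The standing assumption and the solution concept are those of \citet{yang}.

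\begin{assumption}\label{ass:basic}
The objective $F$ has weak convexity constant $\rho_0$ and Lipschitz constant $L_F$. Each $h_k$ has weak convexity constant $\rho_1$ and Lipschitz constant $L_h$.
\end{assumption}

\begin{definition}\label{def:kkt}
We call $\x$ a nearly $\epsilon$-KKT solution of \eqref{eq:prob} when some $\bar\x$ and $\blam\in\R^m_+$ satisfy:
(i) $\|\x-\bar\x\|=O(\epsilon)$ and $\dist(0,\partial F(\bar\x)+\sum_k\lambda_k\partial h_k(\bar\x))\le\epsilon$;
(ii) $h_k(\bar\x)\le\epsilon$ for all $k$;
(iii) $\lambda_kh_k(\bar\x)\le\epsilon$ for all $k$, and $\lambda_k=0$ whenever $h_k(\bar\x)<0$.
\end{definition}

We use three standard facts.
\begin{itemize}
\item[(F1)] For finite weakly convex functions, $\partial(\psi_1+\psi_2)=\partial\psi_1+\partial\psi_2$. After adding quadratics, this is the convex sum rule \citep[Section~VI.4.1]{hul}.
\item[(F2)] For $\psi$ and $\theta$ as above, $\nabla\psi_\theta(\x)=(\x-\prox_{\theta\psi}(\x))/\theta$ \citep[Lemma~2.2]{dd}.
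\item[(F3)] Let $\Lambda$ be nonempty, compact and convex. A continuous function on $\R^d\times\Lambda$ that is strongly convex in the first variable and affine in the second has a saddle point \citep[Section~VII.4.3]{hul}.
\end{itemize}

\section{The Hinge Exact Penalty and Its Lagrangian}\label{sec:pen}
Fix $\beta>0$, and let $\Lambda=[0,\beta/m]^m$ and $\cL(\x,\blam)=F(\x)+\sum_k\lambda_kh_k(\x)$. The hinge penalty function is
\begin{equation}\label{eq:max}
\Phi(\x):=F(\x)+\frac\beta m\sum_{k=1}^mh_k^+(\x)=\max_{\blam\in\Lambda}\cL(\x,\blam).
\end{equation}
Every $\cL(\cdot,\blam)$ with $\blam\in\Lambda$ is weakly convex with constant $C:=\rho_0+\beta\rho_1$, hence so is the maximum $\Phi$. The regularity condition of \citet{yang} asks for a $\delta>0$ such that
\begin{equation}\label{eq:cq}
\dist\Big(0,\frac1m\sum_{k=1}^m\partial h_k^+(\y)\Big)\ge\delta\qquad\text{at every infeasible }\y.
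\end{equation}
The next statement contains their Theorem~4.2.

\begin{theorem}\label{thm:pen}
Let Assumption~\ref{ass:basic} hold and $0<\theta<1/C$. Given $\x$, put $\bar\x=\prox_{\theta\Phi}(\x)$ and $\bv=\nabla\Phi_\theta(\x)=(\x-\bar\x)/\theta$. Then some $\blam\in\Lambda$ satisfies
\begin{equation}\label{eq:kkt}
\bv\in\partial F(\bar\x)+\sum_k\lambda_k\partial h_k(\bar\x),\qquad\lambda_kh_k(\bar\x)=\frac\beta mh_k^+(\bar\x)\quad\text{for all }k.
\end{equation}
Under \eqref{eq:cq}, the point $\bar\x$ is feasible whenever $\|\bv\|<\beta\delta-L_F$. In particular, $\x$ is then a nearly $\epsilon$-KKT solution if $\|\bv\|\le\epsilon$ and $\beta>(\epsilon+L_F)/\delta$.
\end{theorem}

\begin{proof}
By (F3), $\cL(\y,\blam)+\frac1{2\theta}\|\y-\x\|^2$ has a saddle point on $\R^d\times\Lambda$. Its first component minimizes the maximum over $\Lambda$, so it equals $\bar\x$. Optimality in $\y$, together with (F1), gives the inclusion in \eqref{eq:kkt}. Optimality in $\blam$ gives the equalities.

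The function $\lambda_kh_k$ lies below $\frac\beta mh_k^+$ and touches it at $\bar\x$, so $\lambda_k\partial h_k(\bar\x)\subseteq\frac\beta m\partial h_k^+(\bar\x)$. If $\bar\x$ is infeasible, \eqref{eq:cq} and \eqref{eq:kkt} therefore give $\|\bv\|\ge\beta\delta-L_F$. If $\bar\x$ is feasible, then $\lambda_kh_k(\bar\x)=0$ for all $k$, so (ii) and (iii) hold. Condition (i) follows from \eqref{eq:kkt} and $\|\x-\bar\x\|=\theta\|\bv\|$.
\end{proof}

\section{The Stochastic Algorithm}\label{sec:alg}
Algorithm~\ref{alg} restates Algorithm~1 of \citet{yang}. Our $\gamma$, $B$ and $b$ are their $\gamma_2$, $|\cB_c|$ and $|\cB_{2,k}|$. An oracle evaluated on a batch means its average over the batch.

\begin{assumption}\label{ass:h}
For all $k,\x,\y$, the constraint oracles satisfy:
(a) $\E h_k(\x,\xi)=h_k(\x)$ and $\E\,\partial h_k(\x,\xi)\in\partial h_k(\x)$;
(b) $\E|h_k(\x,\xi)-h_k(\y,\xi)|^2\le L_h^2\|\x-\y\|^2$;
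(c) $\E|h_k(\x,\xi)-h_k(\x)|^2\le\sigma_h^2$;
(d) $\E\|\partial h_k(\x,\xi)\|^2\le L_h^2$.
\end{assumption}

\begin{assumption}\label{ass:f}
The objective oracle $\partial f(\x,\zeta)$ has mean in $\partial F(\x)$ and variance at most $\sigma_f^2$. Moreover, $\Delta:=\Phi(\x_0)-\inf\Phi<\infty$.
\end{assumption}

\noindent{\bf Remark:} Item (d) and the finiteness of $\Delta$ are not listed by \citet{yang}, but their Appendix~C uses both: the first to bound the second moment of the step, the second to telescope. The restriction $\gamma\le1/2$ below is in their Lemma~B.3.

\begin{algorithm}[t]
\caption{The single-loop hinge penalty method of \citet{yang}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\x_0=\x_{-1}$, $u^0\in\R^m$, $\beta,\eta>0$, $\gamma\in(0,\frac12]$, batch sizes $B,b$. Put $p=\frac Bm$ and $\gamma'=\frac{1-p}{p(1-\gamma)}+1-\gamma$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a uniform $B$-element set $\cB_c^t\subseteq\{1,\dots,m\}$, a batch $\cB^t$ for the objective, and a batch $\cB_k^t$ of size $b$ for each $k\in\cB_c^t$. All samples are fresh and independent.
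\STATE $u_k^{t+1}=(1-\gamma)u_k^t+\gamma h_k(\x_t,\cB_k^t)+\gamma'\big(h_k(\x_t,\cB_k^t)-h_k(\x_{t-1},\cB_k^t)\big)$ if $k\in\cB_c^t$, and $u_k^{t+1}=u_k^t$ otherwise.
\STATE $G_1^t=\partial f(\x_t,\cB^t)$ and $G_2^t=\frac\beta B\sum_{k\in\cB_c^t}[u_k^t]_+'\,\partial h_k(\x_t,\cB_k^t)$.
\STATE $\x_{t+1}=\x_t-\eta G^t$, where $G^t=G_1^t+G_2^t$.
\ENDFOR
\STATE {\bf Output:} $\x_{\hat t}$, with $\hat t$ drawn independently and uniformly from $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\medskip
Let $\E_t$ denote expectation given everything drawn before iteration $t$. The triangle inequality in $L^2$ gives $\E_t\|G^t\|^2\le M^2$ with $M:=L_F+\sigma_f+\beta L_h$.

The central step is to regard $\lambda_k^t:=\frac\beta m[u_k^t]_+'$ as multipliers. We have $\blam^t\in\Lambda$. Since each constraint is sampled with probability $B/m$, the mean $\E_tG^t$ is an exact subgradient of $\cL(\cdot,\blam^t)$ at $\x_t$. Moreover, $\blam^t$ nearly attains the maximum in \eqref{eq:max}, because for all reals $h$ and $u$,
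\[
[h]_+-[u]_+'\,h\le|u-h|.
\]
Indeed, the left side is $0$ if $uh>0$, and otherwise it is at most $|h|\le|u-h|$. Thus $\cL(\x_t,\blam^t)\ge\Phi(\x_t)-\omega_t$, where $\omega_t:=\frac\beta m\sum_k|u_k^t-h_k(\x_t)|$. Applying \eqref{eq:wc} to $\cL(\cdot,\blam^t)\le\Phi$ yields
\begin{equation}\label{eq:model}
\Phi(\y)\ge\Phi(\x_t)-\omega_t+\langle\E_tG^t,\y-\x_t\rangle-\tfrac C2\|\y-\x_t\|^2\qquad\text{for all }\y.
\end{equation}
This is the subgradient inequality for $\Phi$ up to the additive error $\omega_t$. The hinge plays no further role in the convergence rate.

To state the rate, let $R=\frac1m\sum_k|u_k^0-h_k(\x_0)|$ and
\[
K=\frac{4\Delta}\beta+\frac{8CM^2}{\beta^3}+\frac{16C}\beta\Big(R+\sigma_h+\frac{3L_hM}\beta\Big).
\]
This constant does not involve $\epsilon$, $p$ or $b$. It stays bounded as $\beta$ grows, since $\Delta$, $C$ and $M$ grow at most linearly in $\beta$. The next two results are proved in Appendix~\ref{app:main}.

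\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:basic}, \ref{ass:h} and~\ref{ass:f} hold. Put $\theta=1/(2C)$, $\alpha=\epsilon/\sqrt K$ and
\[
\gamma=\frac{b\,\alpha^4}{\beta^4},\qquad\eta=\frac{B\sqrt b\,\alpha^4}{m\beta^5},\qquad T=\Big\lceil\frac{m\beta^6}{B\sqrt b\,\alpha^6}\Big\rceil,
\]
where $\epsilon>0$ is small enough that $\gamma\le1/2$. Then Algorithm~\ref{alg} satisfies $\E\|\nabla\Phi_\theta(\x_{\hat t})\|^2\le\epsilon^2$, and hence $\E\|\nabla\Phi_\theta(\x_{\hat t})\|\le\epsilon$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that \eqref{eq:cq} holds and $\beta>(\epsilon+L_F)/\delta$. Let $\bar\x$ and $\blam$ be given by Theorem~\ref{thm:pen} at $\x_{\hat t}$. Then condition (i) of Definition~\ref{def:kkt} holds in expectation. With probability at least $1-\epsilon^2/(\beta\delta-L_F)^2$, conditions (ii) and (iii) hold with zero error. If the values $h_k(\bar\x)$ are bounded by a constant, then (ii) and (iii) also hold in expectation, with error $O(\epsilon^2)$.
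\end{corollary}

\noindent{\bf Remark:} The orders of $\gamma$, $\eta$, $T$ and $\theta$ are those in Theorem~5.3 and Corollary~5.4 of \citet{yang}, where the failure probability is $O(\epsilon)$. For the claim in expectation they write the hypothesis as $|h_k(\bar\x)|<+\infty$, and their argument uses it as a uniform bound. Appendix~\ref{app:unb} shows that their $O(\epsilon)$ conclusion holds with no such bound, so the literal reading is covered too.

\section{Conclusion and Discussion}
The $O(\epsilon^{-6})$ guarantee for the single-loop hinge penalty method follows from an inexact subgradient inequality for the Lagrangian and an orthogonality relation for the estimator. The proof also explains the exponent. The error $\omega_t$ enters \eqref{eq:model} additively, so the argument needs it to be of order $\epsilon^2$. Its size is about $\sqrt\gamma+\eta/\sqrt\gamma$, which leads to $\eta\asymp\epsilon^4$ and $T\asymp1/(\eta\epsilon^2)$. We have not improved this rate, and we do not know whether it is tight for this algorithm.

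\appendix

\section{Technical Lemmas}\label{app:lem}
For the analysis we let the iteration run for all $t\ge0$. This does not affect the output.

\begin{lemma}[Descent]\label{lem:descent}
Let $\Phi$ be $C$-weakly convex with $\Delta<\infty$, and let $\theta=1/(2C)$. Suppose that $\x_{t+1}=\x_t-\eta G^t$, that $\E_t\|G^t\|^2\le M^2$, and that \eqref{eq:model} holds with some $\omega_t\ge0$. Then
\[
\E\|\nabla\Phi_\theta(\x_{\hat t})\|^2\le\frac{4\Delta}{\eta T}+8CM^2\eta+\frac{8C}T\sum_{t=0}^T\E\,\omega_t.
\]
\end{lemma}

\begin{lemma}[Tracking]\label{lem:track}
Under Assumptions~\ref{ass:basic}, \ref{ass:h} and~\ref{ass:f}, Algorithm~\ref{alg} satisfies, for all $k$ and $t$,
\[
\Ln{u_k^t-h_k(\x_t)}\le\Big(1-\frac{p\gamma}2\Big)^t|u_k^0-h_k(\x_0)|+\tau,\qquad\tau:=\sigma_h\sqrt{\frac\gamma b}+\frac{3L_hM\eta}{p\sqrt\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\bar\x_t=\prox_{\theta\Phi}(\x_t)$. Using $\bar\x_t$ as a candidate in the minimum that defines $\Phi_\theta(\x_{t+1})$, we get
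\[
\E_t\Phi_\theta(\x_{t+1})\le\Phi_\theta(\x_t)+2C\eta\langle\E_tG^t,\bar\x_t-\x_t\rangle+CM^2\eta^2.
\]
By minimality, $\Phi(\bar\x_t)+C\|\bar\x_t-\x_t\|^2\le\Phi(\x_t)$. So \eqref{eq:model} at $\y=\bar\x_t$ and (F2) give
\[
\langle\E_tG^t,\bar\x_t-\x_t\rangle\le\omega_t-\tfrac C2\|\bar\x_t-\x_t\|^2=\omega_t-\tfrac1{8C}\|\nabla\Phi_\theta(\x_t)\|^2.
\]
Substitute, take expectations and sum over $t=0,\dots,T$. Since $\inf\Phi\le\Phi_\theta\le\Phi$ and $T+1\le2T$,
\[
\frac\eta4\sum_{t=0}^T\E\|\nabla\Phi_\theta(\x_t)\|^2\le\Delta+2TCM^2\eta^2+2C\eta\sum_{t=0}^T\E\,\omega_t.
\]
Drop the term $t=0$ on the left and divide by $\eta T/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Fix $k$ and omit it from the notation. Let $I$ be the indicator of $k\in\cB_c^t$, and let $\hat h=h_k(\cdot,\cB_k^t)$. We may suppose that the batch is drawn even when $I=0$, so that it is independent of $I$. Put
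\[
e_t=u^t-h(\x_{t-1}),\qquad d_t=h(\x_t)-h(\x_{t-1}),\qquad\kappa=\gamma+\gamma'=\frac{1-p\gamma}{p(1-\gamma)}\in\Big[\frac1p,\frac2p\Big].
\]
In this notation the update of $u$ reads
\begin{equation}\label{eq:split}
e_{t+1}=(1-\gamma I)\,e_t+(IZ-d_t),\qquad Z:=\gamma(\hat h-h)(\x_{t-1})+\kappa\big(\hat h(\x_t)-\hat h(\x_{t-1})\big).
\end{equation}
The two summands are orthogonal in $L^2$. Indeed, $e_t$ and $d_t$ are known before iteration $t$ and $\E_tZ=\kappa d_t$, so
\[
\E_t\big[(1-\gamma I)(IZ-d_t)\big]=p(1-\gamma)\kappa d_t-(1-p\gamma)d_t=0.
\]
Also $\E_t(1-\gamma I)^2\le1-p\gamma$ and $\E_t(IZ-d_t)^2=p\,\E_tZ^2-(2p\kappa-1)d_t^2\le p\,\E_tZ^2$. Since $\Ln{\x_t-\x_{t-1}}\le M\eta$, Assumption~\ref{ass:h} gives $\Ln Z\le z:=\gamma\sigma_h/\sqrt b+2L_hM\eta/p$. Pythagoras' theorem in \eqref{eq:split} now yields
\[
\E e_{t+1}^2\le(1-p\gamma)\,\E e_t^2+pz^2,\qquad\text{hence}\qquad\E e_t^2\le(1-p\gamma)^te_0^2+z^2/\gamma.
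\]
Taking square roots, $\Ln{e_t}\le(1-p\gamma/2)^t|e_0|+z/\sqrt\gamma$. Finally, $u^t-h(\x_t)=e_t-d_t$ and $\Ln{d_t}\le L_hM\eta\le L_hM\eta/(p\sqrt\gamma)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:main}
\begin{proof}
Averaging Lemma~\ref{lem:track} over $k$ and summing over $t$ gives
\begin{equation}\label{eq:omega}
\frac1T\sum_{t=0}^T\Ln{\omega_t}\le2\beta\Big(\frac R{p\gamma T}+\tau\Big).
\end{equation}
By \eqref{eq:model} and Lemma~\ref{lem:descent},
\[
\E\|\nabla\Phi_\theta(\x_{\hat t})\|^2\le\frac{4\Delta}{\eta T}+8CM^2\eta+16C\beta\Big(\frac R{p\gamma T}+\sigma_h\sqrt{\frac\gamma b}+\frac{3L_hM\eta}{p\sqrt\gamma}\Big).
\]
The chosen parameters satisfy
\[
\frac1{\eta T}\le\frac{\alpha^2}\beta,\qquad\eta\le\frac\eta{p\sqrt\gamma}=\frac{\alpha^2}{\beta^3},\qquad\frac1{p\gamma T}\le\sqrt{\frac\gamma b}=\frac{\alpha^2}{\beta^2}.
\]
The bound is therefore at most $K\alpha^2=\epsilon^2$.
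\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\bv=\nabla\Phi_\theta(\x_{\hat t})$. By Theorem~\ref{thm:pen}, the two quantities in (i) are at most $\theta\|\bv\|$ and $\|\bv\|$, and $\E\|\bv\|\le\epsilon$. By the same theorem and Markov's inequality,
\[
\Pr(\bar\x\text{ is infeasible})\le\Pr(\|\bv\|\ge\beta\delta-L_F)\le\frac{\epsilon^2}{(\beta\delta-L_F)^2}.
\]
If $\max_kh_k^+(\bar\x)\le H$, its expectation is at most $H$ times this probability. This proves the claims about (ii). Those about (iii) follow from the identity $\lambda_kh_k(\bar\x)=\frac\beta mh_k^+(\bar\x)$ in \eqref{eq:kkt}.
\end{proof}

This completes the proof of the main result.

\section{Analysis of Compositional Objectives}\label{app:II}
Setting~II of \citet{yang} has $F=\frac1n\sum_{i=1}^nf_i\circ g_i$. Each $f_i:\R\to\R$ is $L_f$-Lipschitz, and each $g_i$ has oracles as in Assumption~\ref{ass:h}, with constants $L_g$ and $\sigma_g$. One of the following holds:
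\begin{itemize}
\item[(i)] $f_i$ is non-decreasing and $\rho_f$-weakly convex, and $g_i$ is $\rho_g$-weakly convex;
\item[(ii)] $f_i'$ is $\rho_f$-Lipschitz and $\nabla g_i$ is $\rho_g$-Lipschitz.
\end{itemize}
Their Algorithm~2 keeps estimators $u_{1,i}^t$ of the $g_i$ by the rule in line~4 of Algorithm~\ref{alg}, with parameters $(q,b_1,\gamma_1)$ in place of $(p,b,\gamma)$. It takes $G_1^t$ to be the average, over the sampled $i$, of $s_i\,\partial g_i(\x_t,\cB_{1,i}^t)$ with $s_i\in\partial f_i(u_{1,i}^t)$. We keep the assumptions on $h_k$ and $\Delta$, and now put
\[
C=2\rho_fL_g^2+L_f\rho_g+\beta\rho_1,\qquad M=L_fL_g+\beta L_h,\qquad\theta=1/(2C).
\]

\begin{theorem}
Let $\beta\ge1$, $\pi=\min\{q,p/\beta\}$ and $\nu=\min\{\sqrt{b_1},\sqrt b/\beta\}$. Choose
\begin{align*}
\text{in case (i):}\quad&\gamma=\gamma_1=\frac{\nu^2\epsilon^4}{\beta^2},\quad\eta=\frac{\pi\nu\epsilon^4}{\beta^3};\\
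\text{in case (ii):}\quad&\gamma=\frac{b\epsilon^4}{\beta^4},\quad\gamma_1=\frac{b_1\epsilon^2}\beta,\quad\eta=\min\Big\{\frac{q\sqrt{b_1}\epsilon^2}{\beta^2},\frac{p\sqrt b\,\epsilon^4}{\beta^5}\Big\}.
\end{align*}
If $\gamma,\gamma_1\le1/2$ and $T=\lceil\beta/(\eta\epsilon^2)\rceil$, then $\E\|\nabla\Phi_\theta(\x_{\hat t})\|^2=O(\epsilon^2)$.
\end{theorem}

\noindent{\bf Remark:} These are the step sizes and iteration counts of Theorems~D.2 and~D.3 of \citet{yang}. In case (ii) we keep the two averaging weights separate, whereas they use the smaller one for both.

\begin{proof}
Fix $i$ and omit it. Let $e=u_1^t-g(\x_t)$, and let $\mathbf a\in\partial g(\x_t)$ be the mean of the subgradient oracle. The vector $s\mathbf a$ is an exact subgradient of the shifted function $f(g(\cdot)+e)$ at $\x_t$:
\begin{align*}
f(g(\y)+e)-f(g(\x_t)+e)&\ge s\big(g(\y)-g(\x_t)\big)-\tfrac12\rho_fL_g^2\|\y-\x_t\|^2\\
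&\ge\langle s\mathbf a,\y-\x_t\rangle-\tfrac12(\rho_fL_g^2+L_f\rho_g)\|\y-\x_t\|^2.
\end{align*}
The second step uses $0\le s\le L_f$ in case (i), and $|s|\le L_f$ with smoothness of $g$ in case (ii). The same computation with $e=0$, at an arbitrary base point, shows that $F$ is $(\rho_fL_g^2+L_f\rho_g)$-weakly convex. Hence $\Phi$ is $C$-weakly convex.

Removing the shift changes the left side by at most $2L_f|e|$. In case (ii) the function $f(\cdot+e)-f$ is $\rho_f|e|$-Lipschitz, so the change is also at most $\frac{\rho_f}2(e^2+L_g^2\|\y-\x_t\|^2)$. Average over $i$ and add \eqref{eq:model} for the penalty term alone. This gives \eqref{eq:model} for $\Phi$, with $\omega_t$ increased by $\frac{2L_f}n\sum_i|e_i|$ in case (i) and by $\frac{\rho_f}{2n}\sum_ie_i^2$ in case (ii).

The proof of Lemma~\ref{lem:track} uses the step only through $\E_t\|G^t\|^2\le M^2$, so it applies to both families of estimators. Let $j=1$ in case (i) and $j=2$ in case (ii). Since $\Delta,C,M=O(\beta)$, Lemma~\ref{lem:descent} bounds $\E\|\nabla\Phi_\theta(\x_{\hat t})\|^2$ by a constant times
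\[
\frac\beta{\eta T}+\beta^3\eta+\beta^2\Big(\frac1{p\gamma T}+\sqrt{\frac\gamma b}+\frac{\beta\eta}{p\sqrt\gamma}\Big)+\frac\beta{q\gamma_1T}+\beta\Big(\frac{\gamma_1}{b_1}\Big)^{j/2}+\beta\Big(\frac{\beta\eta}{q\sqrt{\gamma_1}}\Big)^j.
\]
With the stated parameters, each of the eight terms is at most $\epsilon^2$.
\end{proof}

\section{Unbounded Constraint Functions}\label{app:unb}
\begin{proposition}
In Corollary~\ref{cor}, fix the problem, the initial values, $\beta$ and the batch sizes, and assume no bound on the $h_k$. Then $\E\max_kh_k^+(\bar\x)=O(\epsilon)$ and $\E[\lambda_kh_k(\bar\x)]=O(\epsilon)$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
The function $P=\frac\beta m\sum_kh_k^+$ is $\ell$-Lipschitz and $\rho$-weakly convex, with $\ell=\beta L_h$ and $\rho=\beta\rho_1$. By \eqref{eq:kkt} it suffices to show $\E P(\bar\x)=O(\epsilon)$. Corollary~\ref{cor} gives $\Pr(P(\bar\x)>0)=O(\epsilon^2)$, and $\Ln{\bar\x-\x_{\hat t}}\le\theta\epsilon$. By the Cauchy--Schwarz inequality, we therefore only need $\max_{t\le T}\Ln{P(\x_t)}=O(1)$.

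Fix $s\in(0,1/\rho)$ with $(1-s\rho)\beta\delta\ge L_F$, and put $Y_t=[P_s(\x_t)-s\ell^2/2]_+$. The envelope $P_s$ is $\ell$-Lipschitz and satisfies $P\le P_s+s\ell^2/2$, so $P(\x_t)\le Y_t+s\ell^2$.

Let $\z=\prox_{sP}(\x_t)$ and $\w=(\x_t-\z)/s\in\partial P(\z)$, so that $\|\w\|\le\ell$. Suppose $Y_t>0$. Then $P(\z)=P_s(\x_t)-s\|\w\|^2/2>0$, and \eqref{eq:cq} gives $\|\w\|\ge\beta\delta$. Write \eqref{eq:model} for $P$ and $G_2^t$ at $\y=\z$, and add \eqref{eq:wc} for $P$ with base point $\z$, evaluated at $\x_t$. The result is
\[
\langle\E_tG_2^t,\w\rangle\ge(1-s\rho)\|\w\|^2-\omega_t/s\ge L_F\|\w\|-\omega_t/s.
\]
Hence $\langle\E_tG^t,\w\rangle\ge-\omega_t/s$. Let $D_t=P_s(\x_{t+1})-P_s(\x_t)$. Using $\z$ as a candidate for $P_s(\x_{t+1})$ gives
\[
\E_tD_t\le c_t:=(\eta\omega_t+M^2\eta^2/2)/s\qquad\text{on the event }\{Y_t>0\}.
\]
We always have $Y_{t+1}^2\le(Y_t+D_t)^2$ and $\E D_t^2\le\ell^2M^2\eta^2$. So the finite number $Y=\max_{t\le T}\Ln{Y_t}$ satisfies
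\[
Y^2\le Y_0^2+2Y\sum_{t<T}\Ln{c_t}+\ell^2M^2\eta^2T.
\]
Here $\eta T=O(\epsilon^{-2})$ and $\eta^2T=O(\epsilon^2)$, and the right side of \eqref{eq:omega} is $O(\epsilon^2)$. Thus $\sum_{t<T}\Ln{c_t}=O(1)$, and the quadratic inequality gives $Y=O(1)$.
\end{proof}

\end{document}
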